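# A variational maximum principle with a free amplitude in the problem of control by initial conditions of a multi-dimensional semi-linear hyperbolic system

Claude

*Autonomous unpublished manuscript*

A necessary optimality condition is proved for control by initial data of symmetric semi-linear hyperbolic systems in $\mathbb R^d$. The principal coefficients are constant, the nonlinearity is continuously differentiable and globally Lipschitz, the cost may grow quadratically, and the control set is arbitrary. As for $d=1$, an optimal control gives the maximum in auxiliary problems for ordinary differential equations along rays. For curved sheets of the characteristic variety, however, these problems contain a new control: the amplitude of the wave, which may be any measurable function of time bounded above and away from zero. The condition follows from an extension theorem, which shows that an initial control can prescribe how strongly wave energy is concentrated at later times. In an example the condition gives the exact threshold of global optimality, which both linearization and plane fronts miss.

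**Keywords:** optimal control; multi-dimensional hyperbolic systems; variational maximum principle; relaxation; Kakeya sets

**AMS Subject Classifications:** 49K20; 49J45; 35L60

## 1. Introduction

In one space dimension a needle variation of the initial data keeps a finite size in thin bands around the characteristics. Pontryagin's pointwise principle therefore fails [16]. Arguchintsev [1] (see also [2]) replaced it by a variational maximum principle, of a type introduced by Srochko [14]. The optimal value of the control solves a problem for nonlinear ordinary differential equations, which describe the needle along the characteristics.

That argument needs a diagonal system. It does not apply to acoustics, electrodynamics or elasticity in several dimensions, where the matrices do not commute and there is no $L^\infty$ estimate [5]. A needle may then disperse or focus. H-measures [10,15] describe the transport of its energy in linear problems. They do not tell at which amplitude the energy is carried, and this is what a nonlinearity responds to. Nonlinear geometric optics [11] follows the amplitude for prescribed phases. We know of no analogue of the condition of [1] for non-commuting matrices.

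We show that, for waves on curved sheets of the characteristic variety, *the amplitude can be chosen freely as a function of time*. This holds even if the control has only two values, arbitrarily close to each other. We treat the Cauchy problem with constant symmetric principal part, a globally Lipschitz nonlinearity and a cost of at most quadratic growth.

Theorem 3.1 is the resulting maximum principle. For $d=1$ it becomes the condition of [1] with constant speeds and no lateral boundary. For systems such as acoustics, the maximization over amplitudes reduces to scalar Bellman equations (Corollary 3.2), whose role resembles that of Peng's second adjoint equation [13]. Both results rest on Theorem 3.3, which extends the problem by a distributed control that does not appear in its statement.

The variations are of Kakeya type. The use of such sets to concentrate waves is due to Fefferman [8]. Sets with prescribed projections were constructed by Falconer [7], and branching processes were applied to Kakeya sets in [3]. Here we need to prescribe the *density* of each projection, not its support. This is done in Lemma 4.1 by means of Feller's branching kernel [9]. We also use the fact that mixing random data become Gaussian under wave propagation [6]. The Gaussian averaging that results is known in control theory as statistical linearization [4].

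## 2. Problem statement

In the layer $P=\mathbb R^d\times[0,T]$ consider the system

$$Lx\equiv \frac{\partial x}{\partial t}+\sum_{j=1}^d A_j\frac{\partial x}{\partial s_j}=f(x,s,t),\qquad x(s,t)\in\mathbb R^n, \tag{1}$$

$$x(s,0)=p(u(s),s),\quad s\in S;\qquad x(s,0)=x^0(s),\quad s\notin S. \tag{2}$$

Here $S\subset\mathbb R^d$ is bounded and measurable. Admissible controls are bounded measurable functions $u:S\to U$, where $U$ is any subset of a Euclidean space. The functional to be minimized is

$$J(u)=\int_S\varphi_0(u(s),s)\,ds+\int_{\mathbb R^d}\varphi(x(s,T),s)\,ds+\iint_P\Phi(x,s,t)\,ds\,dt. \tag{3}$$

The following assumptions hold throughout:

1. The matrices $A_j$ are real, symmetric and constant.
2. The functions $p,\varphi_0$ are continuous in $u$, measurable in $s$ and bounded on bounded sets, and $x^0\in L^2$.
3. The functions $f,\Phi,\varphi$ are continuously differentiable in $x$ and measurable in the other variables. The derivative $f_x$ is bounded and $f(0,\cdot)\in L^2(P)$.
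4. The functions $\Phi(0,\cdot)$, $\varphi(0,\cdot)$ are integrable, and $|\Phi_x|\le C|x|+g(s,t)$, $|\varphi_x|\le C|x|+g_1(s)$ with $g,g_1\in L^2$.

Write $CL^2=C([0,T];L^2(\mathbb R^d))$. Let $\mathcal DR$ be the solution of $LZ=R$, $Z(0)=0$. The free evolution is unitary, so

$$\|\mathcal DR(t)\|\le\int_0^t\|R(t')\|\,dt'.$$

Hence (1), (2) has a unique solution in $CL^2$.

Put $A(\zeta)=\sum\zeta_jA_j$. Take $\omega\ne0$ near which the distinct eigenvalues $\lambda_1(\zeta),\dots,\lambda_N(\zeta)$ of $A(\zeta)$ have constant multiplicities. They are analytic there, and so are the spectral projectors $\pi_k(\zeta)$. Near $-\omega$ we set $\lambda_k(-\zeta)=-\lambda_k(\zeta)$. For $\eta\in\mathbb R^d$ let

$$\pi_k=\pi_k(\omega),\qquad a_k=\nabla\lambda_k(\omega),\qquad b_k=\eta\cdot\lambda_k''(\omega)\eta .$$

The family $k$ is *flat* if $\lambda_k$ is linear near $\omega$, and *curved* otherwise. The pair $(\omega,\eta)$ is *regular* if, in addition:

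- the numbers $\eta\cdot a_k$ are pairwise distinct;
- for each curved $k$, we have $b_k\ne0$, and $\eta\cdot a_k$ is not an eigenvalue of $A(\eta)$.

Almost every pair is regular. Indeed, the $a_k$ are distinct because $\omega\cdot a_k=\lambda_k(\omega)$. The Hessian of a curved eigenvalue is non-zero almost everywhere. Finally, if the polynomial $\det(A(\eta)-\eta\cdot a_k)$ vanished identically, then $\zeta\cdot a_k$ would be an eigenvalue near $\omega$. It would have to be $\lambda_k$, so $k$ would be flat.

## 3. Necessary optimality condition

Given a process $\{u,x\}$, put $H=\langle\psi,f\rangle-\Phi$ and let $\psi\in CL^2$ solve the conjugate problem

$$L\psi=-H_x(\psi,x,s,t),\qquad \psi(s,T)=-\varphi_x(x(s,T),s).$$

Along this process introduce the excess functions

$$\mathcal E(y,s,t)=H(\psi,x+y,s,t)-H(\psi,x,s,t)-\langle H_x(\psi,x,s,t),y\rangle,$$

$$\mathcal E_T(y,s)=-\varphi(x+y,s)+\varphi(x,s)+\langle\varphi_x(x,s),y\rangle,\qquad x=x(s,T).$$

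An *amplitude* is a Borel function $r:\mathbb R\to(0,\infty)$ with $r$ and $1/r$ bounded. For curved $k$ put $r_k(t)=r(b_kt)$ and let $\gamma_k$ be a standard normal variable. For flat $k$ put $r_k=\gamma_k=1$. The symbol $\mathbf E$ denotes expectation.

**Theorem 3.1.** *Let $\{u,x\}$ be optimal for (1)–(3) and let $(\omega,\eta)$ be regular. Then for almost every $\xi\in S$, for all $v\in U$ and all amplitudes $r$,*

$$I(v,r,\xi)\le I(u(\xi),r,\xi)=0. \tag{4}$$

*Here $\Delta p=p(v,\xi)-p(u(\xi),\xi)$, the increment $\Delta\varphi_0$ is defined likewise, and*

$$
\begin{aligned}
I(v,r,\xi)={}&\langle\psi(\xi,0),\Delta p\rangle-\Delta\varphi_0\\
&+\sum_{k=1}^N\left\{\int_0^T\frac{\mathbf E\,\mathcal E(r_k\gamma_ky_k,\xi+a_kt,t)}{r_k^2}\,dt+\frac{\mathbf E\,\mathcal E_T(r_k\gamma_ky_k,\xi+a_kT)}{r_k^2}\bigg|_{t=T}\right\}.
\end{aligned}\tag{5}
$$

*The functions $y_k(t)$ solve*

$$\dot y_k=r_k^{-1}\pi_k\,\mathbf E\big[\gamma_k\big(f(x+r_k\gamma_ky_k)-f(x)\big)\big],\qquad y_k(0)=\pi_k\Delta p, \tag{6}$$

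*where $x$ and $f$ are taken at the point $(\xi+a_kt,t)$.*

For $d=1$ all families are flat. Integrating $\frac d{dt}\langle\psi,y_k\rangle$ along the characteristics then turns (5) into the increment of the functional of [1, Theorem 3.1].

**Corollary 3.2.** *Suppose in addition that $f_x,\Phi_x,\varphi_x$ are uniformly Lipschitz in $x$. Suppose that the curved eigenvalues are simple, with unit eigenvectors $\ell_k$, and that no two of their numbers $b_k$ have the same sign. For curved $k$ define $\Psi_k(t)$ along the ray $s=\xi+a_kt$ by*

$$
\begin{aligned}
-\dot\Psi_k&=\sup_{\sigma>0}\Big\{2\Psi_k\,\mathbf E\langle\ell_k,f_x(x+\sigma\gamma_k\ell_k)\ell_k\rangle+\sigma^{-2}\mathbf E\,\mathcal E(\sigma\gamma_k\ell_k)\Big\},\\
\Psi_k(T)&=\sup_{\sigma>0}\sigma^{-2}\mathbf E\,\mathcal E_T(\sigma\gamma_k\ell_k).
\end{aligned}\tag{7}
$$

*Then, for almost every $\xi$, the value $\sup_rI(v,r,\xi)$ is obtained from (5) by replacing each curved summand with $\Psi_k(0)\langle\ell_k,\Delta p\rangle^2$. This value is therefore non-positive for all $v\in U$.*

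We derive these statements from an extension of the problem. Fix a regular pair, admissible controls $u,v$, a number $\alpha\in(0,1)$, and a bounded Borel function $\rho:\mathbb R^d\times\mathbb R\to[1,\infty)$. On $\mathbb T=\mathbb R/\mathbb Z$ put

$$\Theta=\frac{\mathbf 1_{[0,\alpha)}-\alpha}{\sqrt{\alpha(1-\alpha)}}.$$

At each $z=(s,t)$ define independent random variables $\Xi_k$ of mean 0 and variance 1:

- For curved $k$, let $\Xi_k=\sqrt{e_k^*}\,\gamma_k$. Here $e_k^*$ is independent of $\gamma_k$, equals $\rho_k=\rho(s-a_kt,b_kt)$ with probability $1/\rho_k$, and is zero otherwise.
- For flat $k$, let $\Xi_k$ be the value of $\Theta$ at a uniformly distributed point, and put $e_k^*=1$.

Thus the energy of a curved family occupies the fraction $1/\rho_k$ of the volume. The extended system for $\bar x,Y_1,\dots,Y_N$ is

$$
\begin{gathered}
X=\bar x+\sum_k\Xi_kY_k,\qquad \bar f=\mathbf Ef(X),\qquad q_k=\mathbf E[\Xi_kf(X)],\\
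L\bar x=\bar f,\qquad(\partial_t+a_k\cdot\nabla)Y_k=\pi_kq_k,\\
\bar x(0)=x(0)+\alpha\Delta p,\qquad Y_k(0)=\sqrt{\alpha(1-\alpha)}\,\pi_k\Delta p .
\end{gathered}\tag{8}
$$

Here $x(0)$ is given by (2), and $\Delta p=p(v(s),s)-p(u(s),s)$ is extended by zero outside $S$. The extended cost is

$$\bar J=\int_S\big[(1-\alpha)\varphi_0(u)+\alpha\varphi_0(v)\big]ds+\int\mathbf E\varphi(X(s,T))\,ds+\iint_P\mathbf E\Phi(X)\,ds\,dt .$$

The right-hand side of (8) is Lipschitz, so there is a unique solution in $CL^2$. The variable $X^{(k)}=X-\Xi_kY_k$ is independent of $\Xi_k$. Hence

$$q_k=\mathbf E\big[\Xi_k(f(X)-f(X^{(k)}))\big],\qquad |q_k|\le C|Y_k|,\qquad |Y_k(s,t)|\le C|Y_k(s-a_kt,0)|. \tag{9}$$

In particular, the $Y_k$ are bounded and have bounded support.

**Theorem 3.3.** *For every regular pair and all $u,v,\alpha,\rho$ as above, there are random admissible controls $u^j$ with $u^j(s)\in\{u(s),v(s)\}$ whose states $x^j$ satisfy*

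$$\mathbf Ex^j\to\bar x\ \text{ in }CL^2,\qquad \mathbf EJ(u^j)\to\bar J.$$

*In particular, $\inf J\le\bar J$.*

This theorem is proved in Section 4.

*Proof of Theorem 3.1.* Fix $v\in U$, a measurable set $Q\subset S$ and an amplitude $r$. Apply Theorem 3.3 with the second control equal to $v$ on $Q$ and to $u$ elsewhere. Take $\rho(\xi,\tau)=r(\tau)^2/\alpha$ and let $\alpha\to0$. We can write

$$\sqrt\alpha\,\Xi_k=\kappa_kr_k\gamma_k+O(\alpha).$$

The $\kappa_k\in\{0,1\}$ are independent of one another and of the $\gamma_l$, and equal 1 with probability $\alpha/r_k^2$. The remainder occurs only for flat $k$.

Put $Y_k=\sqrt\alpha\,y_k^\alpha$. By (9), the $y_k^\alpha$ are uniformly bounded and supported in a fixed bounded set. Thus $\bar f-f(\bar x)=O(\alpha)$ in $L^2$, and Gronwall's inequality gives $\bar x-x=O(\alpha)$ in $CL^2$. Conditioning on $\kappa_k$ in (9), we obtain

$$\alpha^{-1/2}q_k=r_k^{-1}\mathbf E\big[\gamma_k\big(f(x+r_k\gamma_ky_k^\alpha)-f(x)\big)\big]+O(\alpha)\quad\text{in }L^2 .$$

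So $y_k^\alpha$ converges in $CL^2$ to the function given by (6) on the rays issuing from $Q$, and by zero elsewhere.

Integrate $\frac d{dt}\int\langle\psi,\bar x-x\rangle ds$ and use $\mathbf EX=\bar x$. This gives the increment formula

$$J(u)-\bar J=\alpha\int_Q\big[\langle\psi(\xi,0),\Delta p\rangle-\Delta\varphi_0\big]d\xi+\iint_P\mathbf E\,\mathcal E(X-x)\,ds\,dt+\int\mathbf E\,\mathcal E_T(X-x)\,ds .$$

For almost every $t$, the functional $w\mapsto\int\mathcal E(w(s),s,t)\,ds$ is of class $C^1$ on $L^2$. It vanishes at $0$ together with its derivative. It is bounded in modulus by $C\|w\|^2+\tilde g(t)\|w\|$ with $\tilde g\in L^2(0,T)$. The same properties hold for $\mathcal E_T$.

The laws of the $\Xi_k$ do not depend on $s$, so we may split the expectation according to the values of the $\kappa_k$. The event that all of them vanish contributes $o(\alpha)$, since there $\|X-x\|=O(\alpha)$. The event that only $\kappa_k$ equals 1 contributes $\alpha$ times the integral over $Q$ of the $k$-th summand in (5), up to $o(\alpha)$. The other events contribute $O(\alpha^2)$. Therefore

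$$0\ge J(u)-\bar J=\alpha\int_QI(v,r,\xi)\,d\xi+o(\alpha).$$

As $Q$ is arbitrary, $I(v,r,\xi)\le0$ almost everywhere.

Now let $v$ range over a countable dense subset of $U$. Let $r$ range over the rational step functions, with rational values assigned separately at the points $b_kT$. For almost every $\xi$, the functions $x,\psi,g$ are square integrable on the $N$ rays from $\xi$. For such $\xi$, the value $I$ is continuous in $v$. It is also continuous under convergence of $r$ almost everywhere and at the points $b_kT$, with uniform bounds on $r$ and $1/r$. This proves (4) for all $v$ and $r$. $\square$

*Proof of Corollary 3.2.* By the assumption on signs, the functions $r_k$ can be chosen independently for $t>0$. Write $y_k=y\ell_k$. If $y(0)=0$, the summand vanishes. Otherwise $|y|$ is bounded above and away from zero, and $\sigma=r_k|y|$ can serve as the control in place of $r_k$. Gaussian integration by parts in (6) gives

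$$\frac{d}{dt}y^2=2y^2\,\mathbf E\langle\ell_k,f_x(x+\sigma\gamma_k\ell_k)\ell_k\rangle .$$

The integrand in (5) equals $y^2\sigma^{-2}\mathbf E\,\mathcal E(\sigma\gamma_k\ell_k)$. Since $|\mathcal E(w)|\le C(1+|\psi|)|w|^2$, problem (7) has a unique solution on almost every ray.

Integration of $\frac d{dt}(\Psi_ky^2)$ shows that the summand is at most $\Psi_k(0)y(0)^2$. To approach this bound, take a measurable $\sigma(t)$ that nearly attains the suprema in (7). Then change it on a set of small measure so that it stays in a compact subset of $(0,\infty)$. $\square$

## 4. Proof of the extension theorem

A random field has *finite range* if its restrictions to any two sets farther apart than some fixed distance are independent. A *random phase* is the $\mathbb T$-valued field

$$\theta=(2\pi)^{-1}\arg Z,$$

where $Z$ is the convolution of complex white noise with a non-zero function in $C_c^\infty$. It is stationary, has finite range, and is almost surely continuous near any given point. Adding a constant to $\theta$ does not change its law.

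### 4.1. Rays with prescribed density

**Lemma 4.1.** *Let $\nu$ be a finite measure on $\mathbb R$ with compact support. Let $\rho:\mathbb R\to[1,\infty)$ be continuous, with $\rho(0)=1$. Then there are distinct numbers $\beta_1,\dots,\beta_M$ and a stationary process $\mu(y)=(\mu_1,\dots,\mu_M)$ on $\mathbb R$ with the following properties.*

*(a) The process has finite range, takes finitely many values, and is almost surely constant near any given point. Moreover, $\mu_i\ge0$ and $\sum\mu_i=1$.*

*(b) For $e(\tau,y)=\sum_i\mu_i(y-\beta_i\tau)$, the quantity*

$$\int\mathbf E\operatorname{dist}\big(e(\tau,0),\{0,\rho(\tau)\}\big)\,\nu(d\tau) \tag{10}$$

*is smaller than a prescribed positive number.*

*Proof.* Add a unit mass at $0$ to $\nu$. A *density* is a non-negative $D\in L^1(\mathbb T\times\mathbb R)$. Its projections are

$$e_D(\tau,y)=\int D(y-\beta\tau,\beta)\,d\beta .$$

For each $\tau$ the map $D\mapsto e_D(\tau,\cdot)$ is a contraction in $L^1$.

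Consider a family $\Pi_{\tau,y}$ of probability laws on $[0,\infty)$ whose mean, integrated over $y\in\mathbb T$, is a finite number independent of $\tau$. Call it *attainable* if there are random densities, with that number as expected mass, for which the laws of $e_D(\tau,y)$ converge to $\Pi_{\tau,y}$. Convergence is meant in the weak topology of laws, in measure with respect to $\nu\times dy$. The random densities can always be chosen to take finitely many values in $C_c$.

Attainability is preserved by convolutions, by finite mixtures, and by limits with the same integrated mean. This yields the following rule.

(∗) Let $K_\tau(e)$ be a law with mean $e$, weakly continuous in $e$. If $K_\tau(e_D(\tau,y))$ is attainable for every non-random density $D\in C_c$, then the Markov kernel $K$ preserves attainability.

*Step 1: one branching.* Fix $c,\varepsilon>0$ and $\tau_0$. Take a Poisson process on $\mathbb T\times\mathbb R$ with intensity $RD/c$. Replace each of its points $(y_0,\beta_0)$ by $c/R$ times the probability density of

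$$(y_0,\beta_0)+R^{-1}(\varepsilon\gamma-\tau_0\gamma',\ \gamma'),$$

where $\gamma,\gamma'$ are independent standard normal variables. The expected mass is unchanged.

The projection of one such piece is the periodization of $c\,G_\sigma(R(y-y_0-\beta_0\tau))$. Here $G_\sigma$ is the centred normal density of variance $\sigma^2=\varepsilon^2+(\tau-\tau_0)^2$. By the exponential formula for Poisson processes, the Laplace transform of the new projection at $(\tau,y)$ tends, as $R\to\infty$, to

$$\exp\big(-e_D(\tau,y)\,h_\tau(\lambda)\big),\qquad h_\tau(\lambda)=\frac1c\int_{\mathbb R}\big(1-\exp(-\lambda cG_\sigma(y'))\big)dy' .$$

By (∗), the kernel with Laplace transform $\exp(-e\,h_\tau(\lambda))$ preserves attainability. Note that

$$h_\tau(\lambda)=\lambda-a\lambda^2+O(a^2\lambda^3),\qquad a=\frac{c}{4\sqrt\pi\,\sigma}.$$

*Step 2: localization in time.* Let $V(\tau)\ge0$ be continuous. Apply Step 1 successively with $\tau_0$ equal to each point $j\varepsilon$ of a fixed bounded open interval containing $\operatorname{supp}\nu$. Use

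$$c_j=\frac{2\sqrt\pi\,\varepsilon V(j\varepsilon)}{\log(1/\varepsilon)},$$

omitting the steps with $c_j=0$. The corresponding coefficients are

$$a_j(\tau)=\frac{\varepsilon V(j\varepsilon)}{2\log(1/\varepsilon)\sqrt{\varepsilon^2+(\tau-j\varepsilon)^2}} .$$

As $\varepsilon\to0$, we have $\max_j a_j\to0$ and $\sum_ja_j(\tau)\to V(\tau)$. Indeed, the sum of $\varepsilon/\sqrt{\varepsilon^2+(\tau-j\varepsilon)^2}$ is asymptotic to $2\log(1/\varepsilon)$, while its part outside any neighbourhood of $\tau$ stays bounded.

Composing the kernels composes the functions $h$. Also $h(\lambda)\le\lambda$, and $1/h(\lambda)=1/\lambda+a_j+O(a_j^2)$ for bounded $\lambda$. Hence attainability is preserved by the kernel $Q_{V(\tau)}(e)$, where $Q_V(e)$ has the Laplace transform

$$\exp\Big(-\frac{e\lambda}{1+V\lambda}\Big). \tag{11}$$

*Step 3: feedback.* Let $V(\tau,e)\ge0$ be continuous and let $D\in C_c$ be a density. Split it as $D=\sum D_i$, with $D_i$ supported near a point $(y_i,\beta_i)$. Apply Step 2 to $D_i$ with

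$$V_i(\tau)=V\big(\tau,e_D(\tau,y_i+\beta_i\tau)\big),$$

and convolve the results. Wherever $e_{D_i}(\tau,y)>0$, the number $V_i(\tau)$ is uniformly close to $V(\tau,e_D(\tau,y))$. Refining the splitting and using (11) and (∗), we find that the kernel $Q_{V(\tau,e)}(e)$ preserves attainability.

*Step 4: stopping at two levels.* Take $V=\kappa(\rho(\tau)-e)^+$ with $0<\kappa\le1$. Start from a density of mass 1 that does not depend on $y$. For each $\tau$, iteration of the kernel gives a non-negative martingale $Z_l$ with $Z_0=1$, which stops on entering $[\rho,\infty)$. For every $l$ the family of laws of $Z_l$ is attainable.

By (11), a step from $e$ has variance $2eV$ and fourth central moment

$$24eV^3+12e^2V^2\le18\kappa\rho^2\cdot2eV .$$

Let $\Sigma_l^2=\mathbf E(Z_l-1)^2$, which is the sum of the variances of the steps. The overshoot $(Z_l-\rho)^+$ does not exceed the largest step. Hence

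$$\mathbf E\big((Z_l-\rho)^+\big)^4\le18\kappa\rho^2\Sigma_l^2,\qquad \Sigma_l^2\le2\rho^2+2\,\mathbf E\big((Z_l-\rho)^+\big)^2 .$$

It follows that $\Sigma_l\le C\rho$ with an absolute constant. So the series $\sum_l\mathbf E\,Z_l(\rho-Z_l)^+$ converges, and

$$\limsup_{l\to\infty}\mathbf E\operatorname{dist}(Z_l,\{0,\rho\})\le C\rho\kappa^{1/4}.$$

The function $\operatorname{dist}(e,\{0,\rho\})-e$ is bounded and continuous. We therefore obtain random densities of expected mass 1 for which

$$\mathbf E\iint\operatorname{dist}(e_D,\{0,\rho\})\,dy\,d\nu$$

is arbitrarily small. Because of the atom at $0$, the quantity $\mathbf E\|e_D(0,\cdot)-1\|_{L^1}=2\mathbf E\int(e_D(0,y)-1)^+dy$ is small too. Choose a realization $D\in C_c$ for which both integrals are small.

*Step 5: discretization.* Replace the integral defining $e_D$ by a Riemann sum $\sum\mu_i^0(y-\beta_i\tau)$, with positive step functions $\mu_i^0$ on $\mathbb T$. Divide these functions by their sum. This changes each projection in $L^1$ by at most $\|\sum\mu_i^0-1\|_{L^1}$, which is small.

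Finally put $\mu(y)=\mu^0(y+\theta(y/R))$, where $\theta$ is a random phase on $\mathbb R$. This process satisfies (a). As $R\to\infty$, its finite-dimensional laws tend to those of a uniformly shifted $\mu^0$. This gives (b). $\square$

Since $\mathbf Ee=1$, convergence of the integrand in (10) to zero forces the law of $e$ to tend to $(1-1/\rho)\delta_0+(1/\rho)\delta_\rho$.

### 4.2. Two linear lemmas

For random functions put $\|Z\|_*^2=\sup_t\mathbf E\|Z(t)\|^2$. The first lemma is a form of linear geometric optics [12].

**Lemma 4.2.** *Let $\omega'$ be near $\omega$ and let $q\in L^2(P)$. Let $Y\in CL^2$ satisfy*

$$\pi_k(\omega')Y=Y,\qquad(\partial_t+\nabla\lambda_k(\omega')\cdot\nabla)Y=\pi_k(\omega')q .$$

*For every $\kappa>0$ there are $R$ and an open double cone $\Gamma\ni\omega'$ with the following property. Let $W_0$ be a stationary scalar field with $\mathbf E|W_0|^2\le1$ and spectrum in $\Gamma\cap\{|\zeta|>R\}$. Put $W=\exp(-it\lambda_k(-i\nabla))W_0$. Then the solution of $LZ=qW$, $Z(0)=Y(0)W_0$ satisfies $\|Z-YW\|_*\le\kappa$.*

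*Proof.* By the spectral representation of $W_0$, the mean square error is the integral, against the spectral measure, of the squared errors for the plane waves $W=\exp i(\zeta\cdot s-\lambda_k(\zeta)t)$. It suffices to treat these.

Conjugate the free evolution by such a wave. At the frequency $\zeta'$ its Fourier multiplier becomes

$$\sum_l \exp\big(-it[\lambda_l(\zeta)-\lambda_k(\zeta)]\big)\exp\big(-it\nabla\lambda_l(\omega')\cdot\zeta'\big)\pi_l(\omega')+o(1)$$

as $|\zeta|\to\infty$ and the direction of $\zeta$ tends to that of $\pm\omega'$. The remainder is bounded and tends to zero locally uniformly in $(t,\zeta')$.

In Duhamel's formula the term $l=k$ gives $Y$. The other terms annihilate $Y(0)$. Their contributions from $q$ tend to zero, uniformly in $t$, by the Riemann–Lebesgue lemma. $\square$

Let $\mathcal C=\{(\zeta,\tau):\det(\tau+A(\zeta))=0\}$ be the characteristic variety.

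**Lemma 4.3.** *Let $R^\varepsilon$ be random elements of $L^2(P)$, extended by zero. Suppose that for each $h\in\mathbb R^{d+1}$*

$$\mathbf E\int\langle R^\varepsilon(z+\varepsilon h),R^\varepsilon(z)\rangle\,dz\to\int\exp(ih\cdot\vartheta)\,\sigma(d\vartheta)\qquad(\varepsilon\to0),$$

*where $\sigma$ is a finite measure with $\sigma(\mathcal C)=0$. Then $\|\mathcal DR^\varepsilon\|_*\to0$.*

*Proof.* By Lévy's continuity theorem, the measures $\mathbf E|\widehat{R^\varepsilon}|^2d\vartheta$, pushed forward by $\vartheta\mapsto\varepsilon\vartheta$, converge weakly to $\sigma$. Take a compact set $K$, disjoint from $\mathcal C$, whose interior carries all but $\kappa$ of the mass of $\sigma$.

Split $R^\varepsilon=R'+R''$, where $R''$ is the part with frequencies in $K/\varepsilon$. Then $\limsup\mathbf E\|R'\|^2\le\kappa$. Dividing by the symbol of $L$ gives $R''=LZ$ with $\|Z\|\le C_K\varepsilon\|R^\varepsilon\|$ in $L^2(\mathbb R^{d+1})$. The energy identity yields

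$$\sup_t\|Z(t)\|^2\le2\|Z\|\,\|R''\|\le2C_K\varepsilon\|R^\varepsilon\|^2 .$$

Finally, $\mathcal DR''$ is $Z$ minus the free evolution of $Z(0)$. Let $\varepsilon\to0$ and then $\kappa\to0$. $\square$

### 4.3. Construction of the controls

There are four parameters, $j,\delta,\Lambda,\varepsilon$. Limits are taken in the order

$$\varepsilon\to0,\qquad\text{then }\Lambda\to\infty,\qquad\text{then }\delta\to0,\qquad\text{then }j\to\infty. \tag{12}$$

A diagonal sequence will give the controls of Theorem 3.3.

*Proportions.* Let $\Omega$ be an open cube containing all points $s-a_kt$ with $(s,t)\in\bigcup_l\operatorname{supp}Y_l$. Only such $(s,t)$ matter below. Let $\nu$ be Lebesgue measure on a bounded interval containing all $b_kt$, $0\le t\le T$, plus unit masses at $b_kT$ for curved $k$.

Approximate $\rho$ in $L^1(\Omega\times\mathbb R,\,d\xi\,d\nu)$ by functions $\rho^j\ge1$. Choose them continuous in $\tau$, equal to 1 at $\tau=0$, and independent of $\xi$ on each cube of a finite partition of $\Omega$. Apply Lemma 4.1, with error $1/j$, independently on each cube. By adding zero components we may use a single list $\beta_1,\dots,\beta_M$.

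Write $\mu(\xi;y)$ and $e(\xi;\tau,y)$ for the processes of the cube containing $\xi$. Outside $\Omega$ take $\mu$ constant. Along a subsequence,

$$\operatorname{law}e(\xi;\tau,0)\to\Big(1-\frac1{\rho(\xi,\tau)}\Big)\delta_0+\frac1{\rho(\xi,\tau)}\delta_{\rho(\xi,\tau)}\qquad(j\to\infty) \tag{13}$$

for almost all $(\xi,\tau)\in\Omega\times\mathbb R$ with respect to $d\xi\,d\nu$. If no family is curved, simply take $M=1$, $\beta_1=0$, $\mu=1$.

*Directions.* Put

$$\omega_i=\omega+\delta\beta_i\eta,\qquad a_{ki}=\nabla\lambda_k(\omega_i),\qquad\hat\mu(\xi)=\mu(\xi;\eta\cdot\xi/\delta),\qquad e_k(z)=\sum_i\hat\mu_i(s-a_{ki}t).$$

Then $0\le e_k\le M$, and $e_k=1$ for flat $k$. We have $\eta\cdot a_{ki}=\eta\cdot a_k+\delta\beta_ib_k+O(\delta^2)$. So for almost all $z$, and for almost all $s$ at $t=T$,

$$e_k(z)-e\big(s-a_kt;\ b_kt,\ \eta\cdot(s-a_kt)/\delta\big)\to0\quad\text{in probability as }\delta\to0 . \tag{14}$$

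Moreover, $e_k(z)$ depends only on the values $\mu(\cdot\,;y)$ with $|y-\eta\cdot(s-a_kt)/\delta|\le C_j$. Thus for $t>0$ and small $\delta$, the variables $e_k(z)$ are independent.

*Oscillations.* For each of the finitely many values $m=(m_1,\dots,m_M)$ of $\hat\mu$, split $\mathbb T$ into arcs of lengths $m_i$. Take random phases $\theta_0,\dots,\theta_M$ on $\mathbb R^d$. All these phases, for all $m$, are independent of one another and of $\mu$. Put

$$w^m(\xi)=\Theta\big(\Lambda\omega_i\cdot\xi+\theta_i(\xi)\big)\quad\text{if }\theta_0(\xi)\text{ lies in the }i\text{-th arc}.$$

This field is stationary, two-valued and of finite range. Its covariance has compact support, so its spectral measure has a density. The covariance has the form

$$\sum_i\sum_{l\ne0}|\widehat\Theta(l)|^2\exp\big(2\pi\sqrt{-1}\,l\Lambda\omega_i\cdot\xi\big)\,C_{il}(\xi).$$

Here the $C_{il}$ are continuous, positive definite and independent of $\Lambda$, and $C_{il}(0)=m_i$. As $\Lambda\to\infty$, a part of the spectrum of mass $m_i$ therefore concentrates in the directions $\pm\omega_i$.

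Consequently we can choose real even Fourier multipliers in $C_c^\infty(\mathbb R^d\setminus0)$, supported in disjoint double cones that shrink to the lines $\mathbb R\omega_i$, which turn $w^m$ into fields $w_i^m$ with

$$\mathbf E|w_i^m|^2=m_i,\qquad\mathbf E\Big|w^m-\sum_iw_i^m\Big|^2\to0\quad(\Lambda\to\infty). \tag{15}$$

*The control.* Put $w^0(\xi)=w^{\hat\mu(\xi)}(\xi/\varepsilon)$. Let $u^\varepsilon=v$ where $w^0>0$, and $u^\varepsilon=u$ elsewhere. At each point the first case has probability $\alpha$. The corresponding state $x^\varepsilon$ satisfies

$$x^\varepsilon(0)=\bar x(0)+\sum_kY_k(0)\,w^0 .$$

Let $\chi^m_{ki}$ be the indicator of the set $\{\hat\mu(s-a_{ki}t)=m\}$, and let $W^m_{ki}=\exp(-it\lambda_k(-i\nabla))w_i^m$. For curved $k$ put

$$w_k(z)=\sum_{i,m}\chi^m_{ki}(z)\,W^m_{ki}(z/\varepsilon). \tag{16}$$

For flat $k$ put $w_k=w^0(s-a_kt)$. By (15), formula (16) then holds up to an error that tends to zero in mean square. In both cases $w_k(z)$ has conditional mean zero and conditional variance $e_k(z)$, given $\mu$. The approximate state is

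$$X^\varepsilon=\bar x+\sum_kY_kw_k .$$

### 4.4. Passage to the limit

*Step 1: the local law.* Condition on $\mu$. Take a point $z$ with $t>0$ near which all $\chi^m_{ki}$ are constant; almost every point is of this kind. We claim that, as $\varepsilon\to0$, the fields $h\mapsto w_k(z+\varepsilon h)$ converge to independent stationary fields, in finite-dimensional laws and moments. The limit is Gaussian of variance $e_k(z)$ for curved $k$. It is a translated copy of some $w^m$ for flat $k$.

For curved $k$, each value $W^m_{ki}(z/\varepsilon+h)$ has the form $\int Kw^m$ with $\|K\|_2$ bounded. Since $\partial_\eta^2\lambda_k\ne0$ near $\pm\omega$ and $t/\varepsilon\to\infty$, van der Corput's lemma gives $\|K\|_\infty\to0$.

The joint cumulants of $w^m$ of a given order are bounded. They vanish unless all their arguments lie within a bounded distance of one another. This has three consequences:

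- a cumulant of order $l\ge3$ of curved variables is $O(\max\|K\|_\infty^{\,l-2})$;
- a cumulant containing both curved and flat variables is $O(\max\|K\|_\infty)$;
- a cumulant containing two different flat families vanishes for small $\varepsilon$.

The covariance of two different curved families tends to zero by the Riemann–Lebesgue lemma, since $\nabla(\lambda_k-\lambda_l)\ne0$. The covariance within one family does not depend on $\varepsilon$. The method of moments proves the claim.

The space-time spectral measure of the $k$-th limit field lies on the graph $\tau=-\lambda_k(\zeta)$ and has a density in $\zeta$. For flat $k$ this graph is the hyperplane $\tau=-a_k\cdot\zeta$.

*Step 2: decomposition of the nonlinearity.* Put $F(w,z)=f(\bar x+\sum Y_kw_k,z)$. For a vector $e=(e_k)$, let $w[e]$ have independent components, equal to $\sqrt{e_k}\,\gamma_k$ for curved $k$ and to $\Xi_k$ for flat $k$. Define

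$$c_0(e,z)=\mathbf EF(w[e],z),\qquad
c_k(e,z)=\begin{cases}\mathbf E\,\partial_{w_k}F(w[e],z),&k\text{ curved},\\ \mathbf E\,[\Xi_kF(w[e],z)],&k\text{ flat}.\end{cases}$$

These functions are continuous in $e$, and $|c_k|\le C|Y_k|$ for $k\ge1$. By Gaussian integration by parts, $c_0+\sum c_kw_k$ is the orthogonal projection of $F(w[e],z)$ onto affine functions of $w[e]$. Also

$$\bar f=\mathbf Ec_0(e^*,z),\qquad q_k=\mathbf E[e_k^*c_k(e^*,z)] . \tag{17}$$

Evaluate the coefficients at $e=(e_k(z))$ and write

$$f(X^\varepsilon)=\bar f+\sum_kq_kw_k+R_1+R_2+R_3,$$

$$R_1=F(w)-c_0-\sum_kc_kw_k,\qquad R_2=\sum_k(c_k-q_k)w_k,\qquad R_3=c_0-\bar f .$$

We show that $\|\mathcal DR_l\|_*\to0$ in the limit (12) for $l=1,2,3$. For fixed $j$, all conditional mean square bounds below are uniform in $\mu$. So conditional estimates can be averaged over $\mu$.

*Step 3: the term $R_1$.* Condition on $\mu$ and write $R_1=G(w(z),z)$. The map $z\mapsto G(\cdot,z)$ is square integrable with values in the separable space of continuous functions that are $o(|w|^2)$ at infinity, normed by $\sup|G|/(1+|w|^2)$. Translations are continuous in this $L^2$ space, and the fourth moments of $w$ are bounded in $\varepsilon$. In the correlation of Lemma 4.3 we may therefore replace $G(\cdot,z+\varepsilon h)$ by $G(\cdot,z)$.

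Expand $G(\cdot,z)$ in products of normalized Hermite polynomials of the curved variables with $e_k>0$, and of the functions $1,w_k$ of the flat variables. Terms of degree 0 and 1 are absent. By Step 1 and Mehler's formula, the correlation tends to

$$\int_P\sum_{|\mathbf n|\ge2}|G_{\mathbf n}(z)|^2\prod_kC_k(h;z)^{n_k}\,dz .$$

Here $C_k$ is the correlation function of the $k$-th limit field, and $n_k\le1$ for flat $k$.

Each product is the Fourier transform of a convolution of at least two spectral measures. The map

$$(\zeta,\zeta')\mapsto\big(\zeta+\zeta',\,-\lambda_k(\zeta)-\lambda_l(\zeta')\big)$$

is a submersion wherever $\nabla\lambda_k(\zeta)\ne\nabla\lambda_l(\zeta')$. For $k\ne l$ this holds throughout the spectra, once the cones are close enough to $\mathbb R\omega$. For curved $k=l$ it holds almost everywhere, by analyticity.

Thus all these convolutions are absolutely continuous in $\mathbb R^{d+1}$, and they do not charge $\mathcal C$. Lemma 4.3 gives $\|\mathcal DR_1\|_*\to0$ as $\varepsilon\to0$.

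*Step 4: the term $R_2$.* The factor $\chi^m_{ki}$ is constant on rays of velocity $a_{ki}$. The terms of (16) are conditionally uncorrelated at each point. By Lemma 4.2, after the limits in $\varepsilon$ and $\Lambda$, the $k$-th part of $\mathcal DR_2(t)$ has mean square norm at most

$$\sum_i\int\mathbf E\,\hat\mu_i(\xi)\,\Big|\int_0^t(c_k-q_k)(\xi+a_{ki}t',t')\,dt'\Big|^2d\xi . \tag{18}$$

Let $\bar c_k$ be obtained from $c_k$ by averaging the arguments $e_l$, $l\ne k$, over the product of the laws of the $e_l(z)$. Split

$$c_k-q_k=(c_k-\bar c_k)+(\bar c_k-q_k).$$

For the first part, expand the square in (18) as an integral over $(t',t'')$. Suppose that the numbers $\eta\cdot(a_k-a_l)t'$, $l\ne k$, differ by more than $C_j\delta$ from one another, from zero, and from all $\eta\cdot(a_k-a_l)t''$. Then the variables $e_l$, $l\ne k$, at time $t'$ are independent of one another and of all other random variables in the integrand. Its expectation is therefore zero.

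By regularity of $(\omega,\eta)$, the remaining pairs $(t',t'')$ have measure $O(\delta)$. The integrand is bounded and has bounded support, so the first part contributes $O(\delta)$.

By the Cauchy–Schwarz inequality, the second part contributes at most

$$T\int_P\mathbf E\big[e_k|\bar c_k-q_k|^2\big]\,dz .$$

By (13) and (14), the laws of the $e_l(z)$ converge to those of the $e_l^*$, together with their means. For curved $k$, the weight $e_k^*$ vanishes unless $e_k^*=\rho_k$. At that value the limit of $\bar c_k$ equals $q_k$, by (17). For flat $k$, (17) gives $\bar c_k\to q_k$ directly. Hence $\|\mathcal DR_2\|_*\to0$.

*Step 5: the term $R_3$.* By (14), we may replace each $e_k(z)$ by the process appearing there. Let $\bar c_0(z)$ be the average of $c_0(\cdot,z)$ over the product of the laws of these variables. By (13) and (17), $\bar c_0\to\bar f$ in $L^2(P)$ as $j\to\infty$.

Apply Lemma 4.3 to $c_0-\bar c_0$, with $\delta$ as the small parameter. The explicit dependence on $z$ is frozen as in Step 3. Write $h=(h_s,h_t)$. As $\delta\to0$, the fields $e_k(z+\delta h)$ of the curved families become independent stationary processes of finite range in the variables $\eta\cdot(h_s-a_kh_t)$.

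Decompose $c_0-\bar c_0$ orthogonally into parts indexed by non-empty sets $B$ of curved families. The part $B$ depends only on the $e_k$ with $k\in B$, and has mean zero in each of them. Different parts are uncorrelated. The correlation function of the part $B$ depends only on $(\eta\cdot h_s,h_t)$. It vanishes once $|\eta\cdot(h_s-a_kh_t)|>C_j$ for some $k\in B$. There are two cases.

- If $B=\{k\}$, the spectral measure has a density on the line $\mathbb R(\eta,-\eta\cdot a_k)$. By regularity, this line meets $\mathcal C$ only at the origin.
- If $B$ has at least two elements, the correlation has compact support in $(\eta\cdot h_s,h_t)$. The spectral measure then has a density on the plane $\mathbb R\eta\times\mathbb R$, which meets $\mathcal C$ in finitely many lines.

In neither case is $\mathcal C$ charged. Hence $\|\mathcal DR_3\|_*\to0$.

*Step 6: conclusion.* Let $\tilde X$ solve

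$$L\tilde X=\bar f+\sum_kq_kw_k,\qquad\tilde X(0)=x^\varepsilon(0).$$

Define $Y_{ki}$ by

$$(\partial_t+a_{ki}\cdot\nabla)Y_{ki}=\pi_k(\omega_i)q_k,\qquad Y_{ki}(0)=\pi_k(\omega_i)Y_k(0).$$

By continuity of translations, $Y_{ki}\to Y_k$ in $CL^2$ as $\delta\to0$. Apply Lemma 4.2 to each $\chi^m_{ki}Y_{ki}$. Together with (15), this gives $\|\tilde X-X^\varepsilon\|_*\to0$. Now

$$x^\varepsilon-X^\varepsilon=(\tilde X-X^\varepsilon)+\mathcal D(R_1+R_2+R_3)+\mathcal D\big(f(x^\varepsilon)-f(X^\varepsilon)\big).$$

Gronwall's inequality yields $\|x^\varepsilon-X^\varepsilon\|_*\to0$. Since $\mathbf EX^\varepsilon=\bar x$, the mean states converge.

By assumption 4, we may replace $x^\varepsilon$ by $X^\varepsilon$ in the expected cost. By Step 1, (13) and (14), the law of $(w_k(z))$ tends to that of $(\Xi_k(z))$, together with second moments. This holds for almost all relevant $z\in P$, and for almost all relevant $s$ at $t=T$. Dominated convergence, applied at each stage of (12), gives $\mathbf EJ(u^\varepsilon)\to\bar J$. Theorem 3.3 is proved. $\square$

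## 5. An illustrative example

Let $d=n=2$ and let $S$ be a disc. Consider the system

$$
\begin{aligned}
x_{1t}+x_{1s_1}+x_{2s_2}&=a(t)\,G(|x|)\,x_1,\\
x_{2t}-x_{2s_1}+x_{1s_2}&=a(t)\,G(|x|)\,x_2,
\end{aligned}
$$

with $x(s,0)=u(s)$ on $S$ and $x(s,0)=0$ elsewhere. The cost is

$$J(u)=c\int_S|u|^2ds-\int_{\mathbb R^2}|x(s,T)|^2ds .$$

The set $U\subset\mathbb R^2$ contains $0$ and at least one other point, however small. We ask for which $c$ the control $u=0$ is optimal.

The eigenvalues $\pm|\omega|$ are simple and curved, and their numbers $b_k$ have opposite signs. For $u=0$ we have $\psi=0$, $\mathcal E=0$ and $\mathcal E_T(y)=|y|^2$. For both choices of $G$ below, Corollary 3.2 gives the necessary condition

$$c\ge\exp\left(2\int_0^T\sup_{\sigma>0}\Big\{a(t)\,\mathbf E\big[\gamma^2G(\sigma|\gamma|)\big]\Big\}\,dt\right), \tag{19}$$

where $\gamma$ is standard normal.

**(a)** Let $G(\sigma)=\sigma^2/(1+\sigma^2)$ and $T=2$. Let $a=1$ on $[0,1]$ and $a=-1$ on $(1,2]$. The expectation in (19) ranges over $(0,1)$, so the condition reads $c\ge\exp 2$.

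Conversely, the energy identity gives $\|x(2)\|^2\le(\exp2)\|u\|^2$ for every control. Thus *$u=0$ is globally optimal if and only if it satisfies the condition of Theorem 3.1*.

The usual tests give other thresholds. The pointwise maximum condition holds for all $c\ge0$. The linearized system conserves energy, so the second variation is coercive for all $c>1$. The condition of [1], applied to plane fronts in any direction, involves the equation

$$\dot y=a(t)G(|y|)y .$$

Its solutions satisfy $y(2)=y(0)$, so that condition holds for all $c\ge1$.

For $d=1$ and $c>1$, the zero control is indeed optimal if $U$ is small enough, because the state is then uniformly small. For $d=2$ and $1<c<\exp 2$, it is not optimal for any such $U$.

**(b)** Let $a\equiv1$, and let $G\ge0$ be smooth, non-zero and supported in $[1,2]$. The nonlinearity now vanishes for both small and large states. The equation for a plane front can increase $|y|^2$ by at most the factor 4, whatever $T$ is.

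The supremum in (19) is a positive number $G_*$, attained at a finite amplitude $\sigma>0$. Optimality of $u=0$ therefore requires $c\ge\exp(2G_*T)$. By the energy identity, $c\ge\exp(2T\max G)$ is sufficient. So the true threshold grows exponentially in $T$. The improving variations keep the wave at the amplitude most favourable for growth, and spread it over a larger volume as its energy increases.

The condition of Theorem 3.1 is exact in case (a). We do not claim that it is sufficient in general, and variable principal coefficients and lateral boundaries are not treated here.
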